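# The stability threshold of block-diagonal curvature correction in deep linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-diagonal fractional natural gradient descent preconditions each layer by the power $-1/q$ of its own Gauss–Newton block. Huh (2020) proposed $q=2$ as a stable rule, based on an analysis of decoupled singular modes. We determine which $q$ keep the weights under control when the modes are coupled, for deep linear networks with whitened inputs, square loss and no damping.

For $q>2$ and a full-rank target, every trajectory has finite length, at most proportional to the scale set by the initialization and the target. No such bound holds for $q\le2$. For $1<q<2$, a network of depth three and width two, started near the identity, learns a rotation scaled by $\delta$ with final weights of order $\delta^{1-2/q}$. For $q=2$, the same specially chosen initialization and a reflection scaled by $\delta$ drive the weights to order $1/\delta$, for all sufficiently small step sizes outside a countable set.

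## 1. Introduction

Gradient flow on a deep linear network conserves the Gram differences of adjacent layers (Arora et al., 2018b; Du et al., 2018). This law bounds the weights, and Łojasiewicz's inequality then gives convergence (Chitour et al., 2018; Bah et al., 2019). Huh (2020) showed that the law survives preconditioning by fractional powers of the full Gauss–Newton matrix. It does not survive the block-diagonal approximation used in practice (Martens & Grosse, 2015; Bernacchia et al., 2018).

Huh also found a substitute. When the singular vectors of the layers and the target are aligned as in Saxe et al. (2013), the block-diagonal rule $\sqrt[q]{\text{NGD}}$-d conserves $\sigma_i^{2-2/q}-\sigma_k^{2-2/q}$ in each mode. This bounds the weights for every $q>1$, and the case $q=2$ underlies his conclusion that $\sqrt{\text{NGD}}$-d is stable. Recent mode analyses of K-FAC, Shampoo and Muon also obtain their balance laws under alignment (Sabanayagam & Lucey, 2026; Rhee et al., 2026). How much block-diagonal correction is safe without alignment?

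For a network of depth $d$ with target $W_*$, we ask for the scale-invariant bound

$$\sup_t\|w(t)\|\le C\left(\|w(0)\|+\|W_*\|^{1/d}\right), \tag{1}$$

where $C$ may depend on $q$, the architecture and $W_*/\|W_*\|$.

**Our contribution** For whitened inputs, square loss and undamped updates, we prove the following.

1. For $q>2$, eq (1) holds for every architecture, initialization and full-rank target. It even bounds the length of the trajectory. The proof uses no conservation law.
2. For $1<q<2$, eq (1) fails at depth three, from a fixed initialization arbitrarily close to the identity. The network converges to zero loss, with weights that blow up as the target shrinks.
3. For $q=2$, eq (1) fails from the same initialization, through oscillation on a set of saddle points. This example relies on an exact symmetry.
4. For a full-rank target, once the residual norm is below the target's smallest singular value, every $q\ge2$ obeys a bound independent of width and depth. This too fails for $1<q<2$.

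## 2. Setup and notations

The layers are $w_i\in\mathbb R^{n_i\times n_{i-1}}$, the map is $W=w_d\cdots w_1$, and the residual is $R=W_*-W$. The loss is $\rho^2/2$, where $\rho=\|R\|_F$. Put $A_i=w_d\cdots w_{i+1}$ and $B_i=w_{i-1}\cdots w_1$, with empty products equal to $I$.

We write $\|\cdot\|$ for the operator norm, $\|w\|=\max_i\|w_i\|$, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Let $|X|=(X^\top X)^{1/2}$. The matrix $X^{[\gamma]}$ is $X$ with its nonzero singular values raised to the power $\gamma$.

**Update rule** The $i$th Gauss–Newton block is $Z\mapsto A_i^\top A_iZB_iB_i^\top$. Applying the $1/q$ power of its pseudo-inverse to the gradient, and absorbing the learning rate into time, gives

$$\dot w_i=(A_i^{[\gamma]})^\top R\,(B_i^{[\gamma]})^\top,\qquad \gamma=1-\frac2q,\qquad\beta=1+\gamma. \tag{2}$$

Gradient flow is the case $q=\infty$. Define the positive semidefinite operators $K_iZ=|A_i^\top|\,Z\,|B_i|$. For $q>1$,

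$$\dot W=\sum_iK_i^\beta R. \tag{3}$$

The squared speed $\|\dot w_i\|_F^2$ equals $\langle R,K_i^{2\gamma}R\rangle$ for $q>2$, and is at most $\rho^2$ for $q=2$.

**Symmetries** The rule commutes with orthogonal changes of basis in each layer. Up to a change of time, it also commutes with the scaling $(w,W_*)\mapsto(cw,c^dW_*)$.

**Trajectories** The field (2) is smooth where all layers are square and invertible, and it is continuous everywhere if $q>2$. For $q=2$ it is locally bounded but can jump where a rank drops. A trajectory then means an absolutely continuous curve whose velocity lies, almost everywhere, in the convex hull of the limiting values of the field. Uniform limits of the discrete iterates, as the step size tends to zero, are such curves (Filippov, 1988). Eq (3) and the speed bound pass to the convex hull.

## 3. Parameter dynamics under weak correction

In this section $q\ge2$ and $W_*$ has rank $\min(n_0,n_d)$. Its smallest nonzero singular value is $\sigma_*$.

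**Speed and dissipation** Following Łojasiewicz (1984), we compare the speed with the decrease of the loss. When $\rho>0$, put

$$\hat R=R/\rho,\qquad \kappa=\Big(\sum_i\langle\hat R,K_i^\beta\hat R\rangle\Big)^{1/\beta},$$

so that $\dot\rho=-\kappa^\beta\rho$. Jensen's inequality gives $\langle\hat R,K_i^s\hat R\rangle\le\kappa^s$ for $0<s\le\beta$. Since $2\gamma\le\beta$, we obtain $\|\dot w_i\|_F\le\kappa^\gamma\rho$.

Fix a positive $M_0\ge\|w(0)\|$ and set

$$M(t)=M_0+\int_0^t\max_i\|\dot w_i\|_F,\qquad \xi=M\kappa .$$

Then $\|w\|\le M$ and

$$\xi\,\frac{d}{dt}\log M\le-\dot\rho. \tag{4}$$

We have $WW^\top\preceq M^2A_1A_1^\top$ and $W^\top W\preceq M^2B_d^\top B_d$. Powers in $(0,1]$ preserve the semidefinite order (the Löwner–Heinz inequality), so

$$\langle\hat R,|W^\top|^\beta\hat R\rangle\le\xi^\beta,\qquad \langle\hat R,\hat R|W|^\beta\rangle\le\xi^\beta. \tag{5}$$

In particular, a singular value $\sigma$ of $W$ with unit left and right vectors $p,v$ satisfies

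$$\sigma^\beta\max\left(\|R^\top p\|^2,\|Rv\|^2\right)\le\rho^2\xi^\beta. \tag{6}$$

Our first bound uses the deficiency margin condition of Arora et al. (2018a).

**Proposition 1.** *If $q\ge2$, $W_*$ has full rank and $\rho(0)<\sigma_*$, then every trajectory satisfies*

$$\sup_t\|w(t)\|\le\frac{\sigma_*}{\sigma_*-\rho(0)}\,\|w(0)\|.$$

*Proof.* One of $|W|$ and $|W^\top|$ is at least $(\sigma_*-\rho)I$. Hence $\xi\ge\sigma_*-\rho$ by eq (5). Integrate eq (4) with $M_0=\|w(0)\|$. □

### 3.1. Passing the saddle points

Near a saddle, the small singular values of $W$ are $O(\xi)$, and they enter the loss to first order. That estimate alone leaves a logarithmic divergence in eq (4). The next lemma shows that their first-order contribution nearly cancels. It is proved in S.I.1.

**Lemma 1.** *There are $C,\vartheta>0$, depending only on $d$ and $n_0$, with the following property. Let $\|w\|\le1$ and $\|Z\|_F=1$, and let $\Pi$ be an orthogonal projector. If $\eta>0$ satisfies $\|W\Pi\|\le\eta$ and $\langle Z,K_iZ\rangle\le\eta$ for all $i$, then*

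$$|\langle Z,W\Pi\rangle|\le C\eta\left(\eta+\|Z(I-\Pi)\|_F^2\right)^{\vartheta}.$$

Apply the lemma to $w/M$ and $Z=\hat R$, using $\langle\hat R,K_i\hat R\rangle\le\kappa$. Whenever $\|W\Pi\|\lesssim\xi$, it gives

$$|\langle\hat R,W\Pi\rangle|\lesssim\xi\left(\xi/M^d+\|\hat R(I-\Pi)\|_F^2\right)^\vartheta. \tag{7}$$

This estimate does not deteriorate as the weights grow.

**Theorem 1.** *Let $2<q\le\infty$ and let $W_*$ have full rank. Every trajectory extends to all $t\ge0$ and satisfies*

$$\int_0^\infty\max_i\|\dot w_i\|_F\,dt\le C\left(\|w(0)\|+\|W_*\|^{1/d}\right),$$

*where $C$ depends only on $q$, the architecture and $W_*/\|W_*\|$. In particular, the weights converge and eq (1) holds.*

*Proof.* Scale so that $\|W_*\|_F=1$, and take $M_0=\max(1,\|w(0)\|)$. Since $\gamma>0$, we have $\dot M=0$ whenever $\rho=0$ or $\xi=0$. By eq (4), it suffices to show that $\xi\ge\varphi(\rho)$ at all other times, for a function with $\int_0^{\rho(0)}d\rho/\varphi\lesssim1$. We treat three ranges of $\rho$.

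*Small residual, $\rho\le\sigma_*/2$.* Here $\xi\ge\sigma_*/2$, as in Proposition 1.

*Large residual, $\rho\ge4\sqrt{n_0}$.* We have $\|W\|\ge(\rho-1)/\sqrt{n_0}$. The top right singular vector $v$ of $W$ therefore satisfies $\|Rv\|\ge\|W\|-1\ge\rho/(2\sqrt{n_0})$, and eq (6) gives $\|W\|\lesssim\xi$.

Since $|\langle\hat R,W\rangle|\ge\rho-1$, eq (7) with $\Pi=I$ yields $\rho\lesssim\xi^{1+\vartheta}M_0^{-d\vartheta}$. This range contributes at most a constant times $(\rho(0)/M_0^d)^{\vartheta/(1+\vartheta)}$. That quantity is bounded because $\rho(0)\le1+\sqrt{n_0}M_0^d$.

*Intermediate residual.* Let $\mathcal C$ be the finite set of subset sums of the squared singular values of $W_*$, and let $\vartheta'=\min(\vartheta,\gamma)>0$. We claim that

$$\operatorname{dist}(\rho^2,\mathcal C)\lesssim\xi^{1+\vartheta'}. \tag{8}$$

This gives a function $\varphi$ with integrable reciprocal, and so finishes the proof.

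We may assume $\xi\le1$. Let $\Pi$ be the spectral projector of $|W|$ for $[0,\sigma_*/2]$, and let $\Pi'=I-\Pi$. Since $\|W\|\lesssim1$, eq (5) gives

$$\|R\Pi'\|_F^2+\|W^\top R\|_F^2\lesssim\xi^\beta. \tag{9}$$

For a singular value $0<\sigma\le\sigma_*/2$, the full rank of $W_*$ gives $\max(\|R^\top p\|,\|Rv\|)\ge\sigma_*/2$. Thus $\|W\Pi\|\lesssim\xi$ by eq (6), and $|\langle R,W\Pi\rangle|\lesssim\xi^{1+\vartheta}$ by eq (7). With $G=W_*^\top W_*$, it follows that

$$\rho^2=\|R\Pi'\|_F^2+\|W_*\Pi\|_F^2-2\langle R,W\Pi\rangle-\|W\Pi\|_F^2=\operatorname{Tr}[G\Pi]+O(\xi^{1+\vartheta'}).$$

Now $G=W^\top W+W^\top R+R^\top W_*$, so eq (9) gives $\|G\Pi-\Pi G\|_F^2=2\|\Pi'G\Pi\|_F^2\lesssim\xi^\beta$. Let $Q_\lambda$ be the eigenprojectors of $G$, and put $\Pi_\lambda=Q_\lambda\Pi Q_\lambda$. The $(\lambda,\lambda')$ block of the commutator is $(\lambda-\lambda')Q_\lambda\Pi Q_{\lambda'}$. Therefore

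$$\operatorname{Tr}[\Pi_\lambda-\Pi_\lambda^2]=\sum_{\lambda'\ne\lambda}\|Q_\lambda\Pi Q_{\lambda'}\|_F^2\lesssim\xi^\beta .$$

The eigenvalues of $\Pi_\lambda$ lie in $[0,1]$, so each is within $O(\xi^\beta)$ of $0$ or $1$. Hence $\operatorname{Tr}[G\Pi]=\sum_\lambda\lambda\operatorname{Tr}\Pi_\lambda$ is within $O(\xi^\beta)$ of $\mathcal C$. This proves eq (8). □

## 4. Effect of stronger correction

Fix any $0<\varepsilon\le1$. Both examples have depth three and start from

$$w_1=\begin{pmatrix}1+\varepsilon&0\\0&1\end{pmatrix},\qquad w_2=(1+\varepsilon)I,\qquad w_3=\begin{pmatrix}1&0\\0&1+\varepsilon\end{pmatrix}. \tag{10}$$

### 4.1. Beyond the square root ($1<q<2$)

**Theorem 2.** *Let $1<q<2$ and $W_*=\frac{\delta}{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix}$. For all sufficiently small $\delta>0$, the flow from (10) keeps every layer invertible and converges to zero loss, with*

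$$\|w_2(\infty)\|\asymp\delta^{1-2/q}.$$

*The constants depend only on $q$ and $\varepsilon$. There is a time $t_1$ at which $\rho\le\frac34\sigma_*$ and $\|w(t_1)\|=o(\delta^{1-2/q})$ as $\delta\to0$. For each such $\delta$, convergence to zero loss with weights of this order persists on an open set of initializations and targets.*

The proof is in S.I.2 and S.I.3. Informally, the network first shrinks its map by making one singular value of $w_1$ and one of $w_3$ of order $\delta$. These belong to different modes. One off-diagonal entry of the map then has sensitivity $\delta$ to the outer layers and $\delta^2$ to the middle layer. Its residual, of size $\delta$, decays over a time $\delta^{-\beta}$. Meanwhile the middle layer moves at speed $\delta^{2\gamma}\cdot\delta$, and so travels a distance $\delta^\gamma$.

### 4.2. The square root ($q=2$)

**Theorem 3.** *Let $q=2$ and $W_*=\delta\begin{pmatrix}0&1\\1&0\end{pmatrix}$, with $\delta>0$ sufficiently small. Along some trajectory from (10), $\|w_2\|$ exceeds $\varepsilon^4/(100\,\delta)$. The discrete iteration of (2) from (10) also exceeds this value, for every sufficiently small step size outside a countable set.*

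The proof is in S.I.2 and S.I.4. Here the small signed singular values of the two outer layers reach zero together and then oscillate around it. Each outer update carries one of the two alternating signs and averages to zero. The middle update carries their product, which is constant. The middle layer therefore grows linearly while the loss settles at a saddle value.

**Corollary 1.** *For $1\le q\le\infty$, eq (1) holds for all architectures, full-rank targets and trajectories if and only if $q>2$.*

*Proof.* Theorems 1–3 cover $q>1$, since $W_*/\|W_*\|$ is fixed in each example. For $q=1$, a scalar chain conserves the ratios of its weights (Huh, 2020). From $(1,1,m)$ with target $1$ it converges to $m^{-1/3}(1,1,m)$, which is unbounded as $m\downarrow0$. □

## 5. Discussion

**Two thresholds** The square root is the strongest correction that obeys Proposition 1, by the statement about $t_1$ in Theorem 2. The global bound (1) requires a strictly weaker correction. In Theorem 3 the residual settles at $\rho=\sigma_*$, exactly where the hypothesis of Proposition 1 ends.

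**Small initial weights** Rescale either example by a small $c$, and add a decoupled mode with initial weights $c$ and target $1$. Every layer then starts within $\varepsilon c$ of $cI$, and the target has one strong mode and two weak ones. The weights still become arbitrarily large as $\delta\to0$. Small, nearly balanced initial weights therefore cannot replace the alignment assumption in the worst case.

**Limitations** Theorem 1 does not cover rank-deficient targets, and its constant depends on the gaps between the target's distinct singular values. Theorem 3 concerns the peak of the weights, and it uses an exact symmetry between the outer layers. We do not know whether $q=2$ obeys eq (1) from almost every initialization.

# Supplemental Materials

## S.I.1. Proof of Lemma 1

Put $x=\|Z(I-\Pi)\|_F$ and $\zeta=(\eta+x^2)^{1/4}$. If $\zeta\ge1$, the claim follows from Cauchy–Schwarz, so assume $\zeta<1$.

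The matrices $C_i=B_i\Pi$, $1\le i\le d$, have at most $dn_0$ singular values in total. The intervals $(\tau^4,\tau)$, for $\tau=\zeta^{4^{-k}}$ and $0\le k\le dn_0$, are disjoint. Choose one that contains none of these singular values.

Let $P_i$ project onto the right singular vectors of $C_i$ with singular value at least $\tau$. Then $P_1=\Pi$ and $\|C_i(I-P_i)\|\le\tau^4$. Also $P_i=L_iC_i$ for some $L_i$ with $\|L_i\|\le1/\tau$. Since $C_{i+1}=w_iC_i$, we get $\|P_{i+1}(I-P_i)\|\le\tau^3$.

Set $P_{d+1}=0$ and $Y_i=W\Pi(I-P_{i+1})$, so that $\|Y_i\|\le\eta$. Summing the identity $P_i-P_{i+1}=(I-P_{i+1})P_i-P_{i+1}(I-P_i)$ gives

$$\langle Z,W\Pi\rangle=\sum_{i=1}^d\langle ZP_i,Y_i\rangle+O(\eta\tau^3).$$

Replacing $ZP_i=Z\Pi B_i^\top L_i^\top$ by $Z_i=ZB_i^\top L_i^\top$ costs $O(\eta x/\tau)$. Because $|B_i|^2\preceq|B_i|$,

$$\langle Z_i,|A_i^\top|Z_i\rangle\le\tau^{-2}\langle Z,K_iZ\rangle\le\eta/\tau^2.$$

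For $i=d$ we have $A_d=I$, so $|\langle Z_d,Y_d\rangle|\lesssim\eta^{3/2}/\tau$.

For $i<d$ we have $Y_i=A_iC_{i+1}(I-P_{i+1})$, so Löwner–Heinz gives $|Y_i^\top|\preceq\tau^4|A_i^\top|$. Cauchy–Schwarz in the singular basis of $Y_i$ then yields

$$\langle Z_i,Y_i\rangle^2\le\operatorname{Tr}|Y_i^\top|\cdot\langle Z_i,|Y_i^\top|Z_i\rangle\le n_0\eta^2\tau^2.$$

The total is $O\big(\eta\tau+\eta(\sqrt\eta+x)/\tau\big)$. This is $O(\eta\tau)$, since $\sqrt\eta+x\le2\zeta^2\le2\tau^2$. The lemma follows with $\vartheta=4^{-dn_0-1}$. □

## S.I.2. Equations of motion for Section 4

Let $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and change bases by $(w_2,w_3,W_*)\mapsto(Sw_2,Sw_3S,SW_*)$. Now $w_3=w_1^\top$, and $w_2$ and $W_*$ are symmetric. Both the flow and the discrete iteration preserve these relations.

With rotations $U,V$ and $a>|m|$, write

$$w_1=UDV^\top,\quad D=\begin{pmatrix}a&0\\0&m\end{pmatrix},\quad U^\top w_2U=\begin{pmatrix}z&y\\y&u\end{pmatrix},\quad A=V^\top A_1U=\begin{pmatrix}az&ay\\my&mu\end{pmatrix}.$$

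Let $V$ be the rotation by $\theta-\pi/8$, and let $\omega$ be the angular velocity of $U$. We express $R$ in the basis $V$:

$$R=T-\begin{pmatrix}a^2z&amy\\amy&m^2u\end{pmatrix}.$$

Here $T=\delta\begin{pmatrix}\sin2\theta&\cos2\theta\\\cos2\theta&-\sin2\theta\end{pmatrix}$ in Theorem 2, and $T=\delta I$ in Theorem 3.

Put $N=A^{[\gamma]}$ and $F=N^\top R=U^\top\dot w_1V$. For $m\ne0$, eq (2) becomes

$$\begin{aligned}
\dot a&=F_{11},&\dot z&=a^{2\gamma}R_{11}+2y\omega,\\
\dot m&=F_{22},&\dot y&=\operatorname{sgn}(m)|am|^\gamma R_{12}+(u-z)\omega,\\
\dot\theta&=\frac{aF_{12}+mF_{21}}{a^2-m^2},\qquad&\dot u&=|m|^{2\gamma}R_{22}-2y\omega,
\end{aligned} \tag{11}$$

with $\omega=(mF_{12}+aF_{21})/(a^2-m^2)$.

Initially $a=y=1+\varepsilon$, $m=1$, $z=u=0$ and $\theta=\pi/8$. If $\delta=0$, then $z,u,\theta$ stay constant, $a=y$, and

$$\dot a=-a(am)^\beta,\qquad\dot m=-a^{2\beta}m.$$

Thus $a^\beta-m^\beta$ is conserved, $m\to0$, and $a\to\alpha:=((1+\varepsilon)^\beta-1)^{1/\beta}$.

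**Conventions** We fix a small $m_0$ and then let $\delta\to0$. The symbol $o(\cdot)$ refers to this limit, and $\ell=\log(1/\delta)$. Implied constants, and the small positive constants $c,\lambda$, depend only on $q$ and $\varepsilon$. The letters $k,k_1,k_2$ denote positive functions of time.

Restart the clock when the $\delta=0$ solution reaches $m=m_0$. Up to then the solution depends smoothly on $\delta$. At the new time zero, therefore,

$$m=m_0+o(1),\quad a,y=\alpha+O(m_0^\beta),\quad z,u=o(\ell\delta),\quad\theta=\pi/8+o(1). \tag{12}$$

## S.I.3. Proof of Theorem 2

Here $-1<\gamma<0$. Put $\mu=\delta^\beta$ and $\nu=\ell\delta m^\gamma$. We show that the solution never leaves the region

$$\frac\alpha2<a,y<2\alpha,\quad\frac{\delta}{16\alpha^2}<m<2m_0,\quad|\theta|<\frac\pi6,\quad|z|<\ell\delta,\quad|u|<\ell\delta m^{\gamma-1}. \tag{13}$$

All estimates below hold up to the first exit time.

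**Estimates in the region** We have $|mu|<\nu\lesssim\ell\mu$ and $|zu|\lesssim\ell^2\mu$. Hence all layers are invertible, $\det A<0$, and $A$ has singular values $s_1\asymp1$ and $s_2\asymp m$.

The off-diagonal entries of $AA^\top$ and $A^\top A$ are $amy(z+u)=O(\nu)$ and $y(a^2z+m^2u)=O(\ell\delta)$. So the left singular vectors are within $O(\nu)$ of $(e_1,e_2)$, and the right ones are within $O(\ell\delta)$ of $(e_2,e_1)$. With $P=|A^\top|^\beta$, this gives

$$N_{12}\asymp1,\quad N_{21}\asymp m^\gamma,\quad N_{11}=O(m^\gamma\nu),\quad N_{22}=O(\nu),$$

$$P_{11}\asymp1,\qquad P_{22}\asymp m^\beta,\qquad P_{12}=O(\nu).$$

Also $R_{11},R_{22}=O(\ell\delta)$ and $R_{12}=O(m)$. Put $E=(R_{11}^2+2R_{12}^2)^{1/2}$. Eq (11) yields

$$\dot a=O(m^\gamma E),\qquad\dot m=N_{12}(\delta\cos2\theta-amy)+o(\delta),\qquad\dot\theta=O(\nu),$$

$$\omega=kR_{11}+O\left(\nu|R_{12}|+m^\beta|R_{22}|\right),\qquad k\asymp1. \tag{14}$$

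The velocity of $m$ points inward at both of its limits in (13), and

$$m(t)\lesssim m(s)e^{-\lambda(t-s)}+\delta\lesssim m(s)\qquad(s\le t). \tag{15}$$

The remainder in eq (14) is $O(\ell\delta m_0^\beta)$, so

$$\dot z=(a^{2\gamma}+2yk)(\delta\sin2\theta-a^2z)+O(\ell\delta m_0^\beta).$$

For small $m_0$, this points inward at $|z|=\ell\delta$. It remains to control $a,y,\theta$ and $u$.

Let $J$ be the rotation by $\pi/2$. In the moving basis, eq (3) reads

$$\dot R=-PR-RP-D^\beta RD^\beta-\dot\theta\,(JR-RJ).$$

Consequently

$$\dot E\le-\lambda E+O(\ell\mu|R_{22}|),\qquad\dot R_{22}=-k_1R_{22}+O(\ell\mu E),\qquad\dot\rho\le-cm^\beta\rho, \tag{16}$$

where $k_1\asymp m^\beta$.

**Fast stage** Let $t\le t_1=3\ell/\lambda$. By eq (15), both $\int_0^tm^\beta$ and $t\,m(t)^\beta$ are $O(m_0^\beta)+o(1)$. Since $|\dot a|+|\dot y|\lesssim m^\beta+\ell^2\mu$, the variables $a,y$ change by $O(m_0^\beta)+o(1)$. The angle $\theta$ changes by $o(1)$.

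Next, $|\dot u|\lesssim\ell\delta m^{2\gamma}$. Using eq (15) and $\gamma<0$,

$$|u(t)|\le o(\ell\delta)+O\left(t\,\ell\delta\,m(t)^{2\gamma}\right)\le\left(O(m_0^\beta)+o(1)\right)\ell\delta\,m(t)^{\gamma-1}.$$

So no exit occurs by $t_1$. At that time, the first bound in this display and eqs (15) and (16) give

$$m\asymp\delta,\qquad u=O(\ell^2\mu\delta^\gamma)=o(\delta^\gamma),\qquad E=o(\delta),\qquad R_{22}=-(2^{-1/2}+o(1))\,\delta.$$

Since $\sigma_*=\delta$, this proves the assertion about $t_1$.

**Slow stage** For $t\ge t_1$ we have $m\asymp\delta$ and $\rho(t)\le\rho(t_1)e^{-c\mu(t-t_1)}$. Integrating from $t_1$, and using eqs (16) and (14),

$$\int|R_{22}|\lesssim\delta/\mu,\qquad\int E\lesssim\ell\delta,\qquad\int|\omega|\lesssim\ell\delta.$$

Thus $a,y$ change by $O(\ell^2\mu)$. The variable $u$ changes by $O(\delta^{2\gamma+1}/\mu)=O(\delta^\gamma)$, which is below its limit in (13) by a factor of order $\ell$. Finally,

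$$\delta|\sin2\theta|\le\rho+m^2|u|\le(2^{-1/2}+o(1))\,\delta,$$

so $|\theta|\le\pi/8+o(1)$. No exit ever occurs. The residual decays exponentially, and for fixed $\delta$ the speed is at most a multiple of $\rho$. The weights therefore converge.

**Final size** Variation of constants in eq (16) gives

$$R_{22}(t)=R_{22}(t_1)\exp\Big(-\int_{t_1}^tk_1\Big)+r(t),\qquad\int_{t_1}^\infty|r|\lesssim\ell^2\delta=o(\delta/\mu).$$

The first term is negative, and its integral has size $\asymp\delta/\mu$. Substituting into $\dot u=m^{2\gamma}R_{22}-2y\omega$ yields $-u(\infty)\asymp\delta^\gamma$. Since $y$ and $z$ are bounded, $\|w_2(\infty)\|\asymp\delta^\gamma$.

Now fix $\delta$. Near the limit, in the full space of weights and targets, the layers are invertible. There $-\dot\rho$ is at least a positive multiple of $\rho$, and the speed is at most a multiple of $\rho$. Together with continuous dependence over finite times, this makes the limit continuous in the initialization and the target. The open set follows. □

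## S.I.4. Proof of Theorem 3

Here $\gamma=0$ and $\alpha=\varepsilon$.

**Exceptional step sizes** We first show that, for all but countably many step sizes $h\in(0,1]$, every iterate $w^j(h)$ has invertible layers. We claim that for each $j$, after removing finitely many points, $[0,1]$ splits into intervals with the following property. On each interval, $w^j(h)$ has invertible layers and agrees with a function that is analytic on all of $[0,1]$ and equals the initialization at $h=0$.

This is clear for $j=0$. Suppose it holds for $j$, and fix an interval. Each matrix $X\in\{A_i,B_i\}$ has a determinant of constant sign $s$ there. Its polar factor is $\sqrt2f/\|f\|_F$, where $f=X+s\operatorname{cof}X$.

The analytic extension of $f$ has finitely many zeros. Dividing them out shows that the polar factor also extends analytically to $[0,1]$. Hence so does $w^{j+1}(h)$, with the same value at $h=0$. Its layer determinants are nonzero at $0$, so they have finitely many zeros. This completes the induction.

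**Limits of the iterates** Take any sequence of non-exceptional $h\to0$. Interpolate the iterates linearly, and stop them if $\|w\|$ reaches $1/\delta$. They are uniformly Lipschitz, so a subsequence converges locally uniformly.

We show that every such limit attains $u>\alpha^4/(100\delta)$ at a finite time, with $\|w\|<1/\delta$ until then. This proves both assertions of the theorem.

The limit follows the smooth flow up to the state (12). Consider the region

$$\alpha/2<a,y<2\alpha,\qquad|m|<2m_0,\qquad|z|<m_0,\qquad|zu|<\alpha^2/8. \tag{17}$$

With $s=\operatorname{sgn}m$, the polar factor of $A$ in this region is

$$N=\begin{pmatrix}\sin\chi&\cos\chi\\s\cos\chi&-s\sin\chi\end{pmatrix},\qquad\chi=\arctan\frac{az-smu}{(a+sm)y}.$$

For each fixed $s=\pm1$, eq (11) thus defines a smooth field on all of (17). The limit follows the field with $s=\operatorname{sgn}m$ where $m\ne0$. No iterate lies on $m=0$, so on that set the limit's velocity is almost everywhere a convex combination of the two fields.

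**Approach** Suppose $m>0$, $|u|<m_0$ and $t\le t_1+1$, where $t_1=3\ell/\lambda$. Then $\sin\chi=k_1(az-mu)=O(m_0)$, and eq (11) gives

$$\dot m=-amy\cos\chi-(\delta-m^2u)\sin\chi\le-2\lambda m-k_1a\delta z,$$

$$\omega=k(\delta-a^2z)+O(m_0m),\qquad\dot z=(1+2yk)(\delta-a^2z)+O(m_0m),$$

with $k,k_1\asymp1$. We take $2\lambda\le\alpha^2/4$.

It follows that $m+\max(-z,0)$ decays at rate at least $\lambda$. Hence $m\le2m_0e^{-\lambda t}$, and variation of constants gives

$$z=k_2\delta+O(m_0^2e^{-\lambda t}),\qquad k_2\asymp1.$$

Therefore $|\dot a|+|\dot y|\lesssim\delta+m_0e^{-\lambda t}$ and $|\dot u|\lesssim\delta+m_0^2e^{-\lambda t}$. The variables $a,y$ change by $O(m_0)$, and $z,u=O(m_0^2)$. So both (17) and $|u|<m_0$ persist.

If $m$ is still positive at $t_1$, then $m\le\delta^3$, and from then on $\dot m\le-c\delta^2$. Thus $m$ first reaches zero at some time $t_2\le t_1+1$. Its left derivative there is $-k_1a\delta z$ and cannot be positive, so $z(t_2)\ge0$.

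**Sliding** Put $r=\delta-a^2z$ and $b=\sqrt{y^2+z^2}$. On $m=0$ we have $R=\operatorname{diag}(r,\delta)$, and the two fields give

$$s\dot m=-\frac{\delta z}{b},\qquad\dot a=\frac{rz}{b},\qquad\omega=\frac{ry}{ab},$$

$$\dot z=r+2y\omega,\qquad\dot y=(u-z)\omega,\qquad\dot u=\delta-2y\omega.$$

Near a point with $m=z=0$, both fields have $\dot z>0$. While $z\ge0$, smoothness and the first equation bound $\frac{d}{dt}|m|$ locally by a multiple of $|m|$. By Grönwall's inequality, the conditions $m=0$ and $z\ge0$ persist for as long as (17) holds.

The equations for $a,z,y,u$ do not involve $s$, so the limit satisfies them exactly. They imply

$$\dot r=-(a^2+2ab)\,r.$$

Write $t'=t-t_2$. Then $r,\omega=O(m_0^2e^{-\lambda t'})$, and so

$$u=\delta t'+O(m_0^2).$$

The variables $a,y$ change by $O(m_0^2)$. Since $z=(\delta-r)/a^2$, we also have $z=O(m_0^2)$ and

$$|zu|\le4\delta^2t'/\alpha^2+O(m_0^2).$$

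Hence (17) holds up to $t'=\alpha^4/(64\delta^2)$, with $\|w\|<1/\delta$ throughout. At that time

$$\|w_2\|\ge u=\frac{\alpha^4}{64\,\delta}+O(m_0^2)>\frac{\varepsilon^4}{100\,\delta}. \qquad\square$$
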